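\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title{Reactive Navigation Among Smooth, Separated Familiar Obstacles of Any Topology with One Extra Model Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reactive Navigation with One Extra Model Dimension}
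\institute{}
\maketitle

\begin{abstract}
This paper extends reactive navigation in partially known environments from the plane to $\R^n$, and to familiar obstacles of any topology. We assume a fully actuated robot and a known bound on the diameter of the freespace. Familiar obstacles are smooth, and have collars, which may be arbitrarily thin, that avoid each other, the other obstacles and the goal. The unfamiliar obstacles, taken alone, must admit a distance-diminishing navigation law. To each catalogued shape we attach a goal-independent immersion into $\R^{n+1}$ that is the identity outside its collar. The resulting memoryless Lipschitz controller avoids collisions, reaches the goal from almost every start, and strictly decreases the Euclidean distance to the goal in the model space. For every $n\ge3$ this is optimal among continuous model maps that are the identity outside the collars: there are obstacles for which $n$ dimensions do not suffice, and for which no number of dimensions removes the restriction on the goal. Among smooth bounded obstacles in $\R^3$ with connected boundary, these are exactly the ones that are not handlebodies.
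\end{abstract}

\section{Introduction}

\subsection{Motivation and Prior Work}
A robot that keeps decreasing its distance to the goal can pass unknown obstacles if they are convex and sufficiently round \cite{AK}. In higher dimensions one sufficiently curved direction is enough \cite{FK,SB}. Other obstacles create local minima. Vasilopoulos and Koditschek \cite{VK} showed how recognition removes this difficulty for planar star-shaped obstacles. Following \cite{RK}, they shrink each ``familiar'' obstacle to a disk by a diffeomorphism $\h$ supported in a collar of that obstacle. Their main theorem gives safety, almost global convergence to any goal $\x_d$ outside the collars, and strict decrease of $\|\h(\x)-\x_d\|$. Each deformation depends on neither the goal nor the rest of the scene, so it can be stored with the shape and invoked when the shape is seen.

The method was later extended to arbitrary, possibly overlapping, planar polygons \cite{VPSDK}. That paper attributes its success to the simple topology of planar domains, and leaves the limitations in higher dimensions open. Conformal and quasi-conformal variants \cite{Fan,NCS} also rely on equivalence to a sphere world. Navigation functions exist on any compact connected manifold with boundary \cite{KR}, and Loizou \cite{Loizou} constructs them in topologically complex 3D workspaces, but these results concern a known environment and a given goal. Hybrid controllers achieve global convergence among unknown obstacles that are planar \cite{SPT1} or convex \cite{SPT2}, using discrete memory. Coordinates or distances in which greedy motion succeeds have also been studied for known graphs \cite{PR} and known planar domains \cite{CGH}, and extra coordinates have been used to bend trajectories around obstacles \cite{FB}.

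We ask whether the guarantee of \cite{VK}, with its obstacle-by-obstacle, goal-independent model, survives when a familiar obstacle has handles or knotted tunnels. Such an obstacle cannot be deformed into a ball.

\subsection{Contributions and Organization of the Paper}
We consider a fully actuated robot in a freespace of bounded diameter, with smooth familiar obstacles separated from each other, from the unfamiliar obstacles and from the goal, as in \cite{VK}. We assume that some distance-diminishing law handles the unfamiliar obstacles alone. Theorem~\ref{thm:main} shows that the guarantee then holds in every dimension $n\ge2$ and for every topology, if the model layer is allowed to be an immersed hypersurface in $\R^{n+1}$. The outer wall may itself be familiar and non-convex.

Theorem~\ref{thm:lower} gives matching lower bounds for every $n\ge3$, valid for all continuous model maps that are the identity outside the collars. For obstacles such as a ball with a knotted tunnel, the extra dimension is necessary. For the same obstacles, no such map into any $\R^N$ serves all goals, so the separation of the goal from the collars cannot simply be dropped. Theorem~\ref{thm:three} determines the reach of the original method in $\R^3$: a bounded obstacle can be handled by a diffeomorphism exactly when it is a handlebody. Our catalogue entries are constructed offline, and we do not bound their size. We do not treat overlapping obstacles or differential drive robots.

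Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:layers} builds the model layer and Section~\ref{sec:control} the controller. Section~\ref{sec:limits} contains the lower bounds and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{app:proofs}, and the classical topological facts they use are stated in Appendix~\ref{app:facts}.

\section{Problem Formulation}\label{sec:problem}
After dilating the obstacles by the robot radius, we regard the robot as a point $\x\in\R^n$, $n\ge2$, with dynamics $\dot\x=\bu$. Smooth means $C^\infty$.

A \emph{familiar obstacle} $O$ is the closure of one of the two components of the complement of a compact, connected, smooth hypersurface in $\R^n$. If $O$ is unbounded we call it an \emph{enclosure}. We write
\[
\beta(\x)=\operatorname{dist}(\x,O),\qquad O^t=\{\beta\le t\},\qquad E=\R^n\setminus\inte O,
\]
and $\bn$ for the unit normal of $\partial O$ pointing into $E$. Each shape in the catalogue comes with a width $\varepsilon>0$. Its \emph{collar} is $\{\x\in E\mid\beta(\x)<\varepsilon\}$.

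The scene contains an unknown number $M$ of familiar obstacles $O_1,\dots,O_M$, each a rigid copy of a catalogued shape in an unknown pose. Let $\F_0\subseteq\R^n$ be the closed set left free by all the other, \emph{unfamiliar}, obstacles and walls. The \emph{freespace} is
\[
\F=\F_0\setminus\bigcup_{j=1}^M\inte O_j .
\]
It is assumed compact, with diameter at most a known number $D$. A sensor of range $R\ge\max_j\varepsilon_j$ recognizes and localizes every familiar obstacle within range.

\medskip\noindent\textbf{Assumption 1.} \emph{The familiar obstacles and the goal satisfy the following.}
\begin{enumerate}[label=\alph*)]
\item The map $(\mathbf q,t)\mapsto\mathbf q+t\bn(\mathbf q)$ is a diffeomorphism from $\partial O_j\times[0,\varepsilon_j]$ onto the closed collar of $O_j$.
\item The sets $O_j^{\varepsilon_j}$ are pairwise disjoint, and the closed collars lie in $\inte\F_0$.
\item The goal $\x_d$ lies in $\inte\F$ and outside all collars.
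\end{enumerate}
Condition a) holds for all sufficiently small widths. There is no restriction on the topology of $O_j$ or on the way it is embedded.

\begin{definition}\label{def:base}
A \emph{base law} is a locally Lipschitz field $\bv:\F_0\to\R^n$ such that
\begin{enumerate}[label=(\roman*)]
\item its solutions exist and remain in $\F_0$ for all positive time;
\item its only zero in $\inte\F_0$ is $\x_d$, and $(\x-\x_d)^\top\bv(\x)<0$ whenever $\bv(\x)\ne0$;
\item almost every solution converges to $\x_d$.
\end{enumerate}
\end{definition}

\noindent\textbf{Assumption 2.} \emph{The robot has a base law.}

\medskip
A base law ignores the familiar obstacles. If $\F_0$ is convex, $\bv=-k(\x-\x_d)$ with $k>0$ is one. For the convex workspace and round unknown obstacles of \cite{VK}, the sensor-based law of \cite{AK} is one. Section~\ref{sec:base} gives another, which allows non-convex unfamiliar obstacles.

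We seek a Lipschitz field on $\F$ that keeps the robot in $\F$, brings it to $\x_d$ from almost every start, and decreases the distance to the goal in a model assembled from the catalogue.

\section{Multi-layer Representation of the Environment with One Extra Dimension}\label{sec:layers}

\subsection{Description of Planning Layers}
We use the three layers of \cite{VK}. The \emph{physical layer} is $\F$, which the robot does not know. The \emph{mapped layer} holds the sensor data needed by the base law, together with the poses of the familiar obstacles currently in range. Our controller never consults an obstacle that is out of range, so we may analyze it directly on $\F$. The \emph{model layer} is the image of $\F$ under a map of the following kind.

\begin{definition}\label{def:model}
A \emph{model map of dimension} $N\ge n$ is a continuous map $\h:\F\to\R^n\times\R^{N-n}$ with $\h(\x)=(\x,0)$ outside the collars.
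\end{definition}

The maps of \cite{VK} have $N=n=2$. We construct one with $N=n+1$ in three steps. First, we perforate the obstacle until only a thin lattice remains, which is too sharply curved to create local minima. Second, since the new passages do not exist physically, we realize them as long tubes running through the collar. Third, we raise the rest of the collar steeply into the extra dimension, so that it drains into the part that is left flat.

Until the end of Proposition~\ref{prop:gain} we fix one catalogued shape $O$ and put
\[
\eta=\varepsilon/7,\qquad \Gamma=\{\g\in\R^n\mid\varepsilon\le\beta(\g)\le D\}.
\]
The compact set $\Gamma$ contains every admissible goal, expressed in the frame of $O$.

\subsection{Description of the Perforated Obstacle}
For $n\ge3$ the lattice is a neighborhood of part of the codimension-two skeleton of a fine cubical grid. That thin neighborhoods of sets of codimension two can be given positive mean curvature is a classical idea \cite{LM}. So is the use of tubes, in dimension at least three, to join points that a map should keep close; it appears in the theory of monotone mappings \cite{Walsh}. We need the following explicit form.

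\begin{lemma}\label{lem:perf}
There are a smooth function $\Phi:\R^n\to\R$, a regular value $\alpha>0$, and a smooth embedding $\varphi$ of $\Pd=\{\Phi\le\alpha\}$ into $\R^n\setminus O$, such that:
\begin{enumerate}[label=(\alph*)]
\item Outside $O^{4\eta}$ we have $\Phi<0$ and $\varphi(\y)=\y$. The set $\Pd\cap O^{4\eta}$ is compact.
\item If $\Phi(\y)>0$ and $\nabla\Phi(\y)$ is a positive multiple of $\g-\y$ for some $\g\in\Gamma$, there is a unit vector $\w\perp\nabla\Phi(\y)$ with
\begin{equation}\label{eq:thin}
\w^\top\nabla^2\Phi(\y)\,\w\le-\|\nabla\Phi(\y)\|/\eta .
\end{equation}
\item The map $D\varphi:\Pd\to GL(n)$ is homotopic to the constant $\Id$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

\subsection{Description of the Height Function}
Let $\Sigma=\partial\Pd$. The part of the free side not used by $\varphi$ is $X=E\setminus\inte\varphi(\Pd)$. It is a compact smooth domain in $O^{4\eta}$, whose boundary is the disjoint union of $\varphi(\Sigma)$ and $\partial O$. We extend $\Phi\circ\varphi^{-1}$ over $X$ by solving a Poisson equation, and then extend $\varphi^{-1}$ itself after modifying it near $\varphi(\Sigma)$.

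\begin{lemma}\label{lem:height}
There is a smooth $\theta:E\to\R$ with $\theta\circ\varphi=\Phi$ on $\Pd$ and $\theta>\alpha$ off $\varphi(\Pd)$, such that $\bn^\top\nabla\theta<0$ on $\partial O$, and $\Delta\theta<0$ at every critical point of $\theta$ in $X$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

\begin{lemma}\label{lem:horizontal}
There are $\alpha_0\in(0,\alpha)$ and a smooth $\p:E\to\R^n$ with $\p=\varphi^{-1}$ on $\{\theta\le\alpha_0\}$ and $\p(\x)=\x$ on $X$. On the band $\{\alpha_0\le\theta\le\alpha\}$, the function $\theta$ has no critical points and $\p$ restricts to an immersion of each of its level sets.
\end{lemma}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

\subsection{The Map Between the Mapped and the Model Layer}
\subsubsection{Construction}
Let $\zeta(t)=e^{-1/t}$ for $t>0$ and $\zeta(t)=0$ otherwise. For a constant $\lambda>0$, define
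\begin{equation}\label{eq:lift}
z=\lambda\,\zeta\circ\theta,\qquad \h_O=(\p,z),\qquad V_\g(\x)=\tfrac12\|\h_O(\x)-(\g,0)\|^2 .
\end{equation}

\subsubsection{Qualitative Properties of the Map}
\begin{proposition}\label{prop:immersion}
The map $\h_O:E\to\R^{n+1}$ is a smooth immersion, equal to $(\x,0)$ outside $O^{4\eta}$. For $\g\in\Gamma$, the function $V_\g$ vanishes only at $\g$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

The next result says that a single gain matrix makes the descent flow expand volume at every unwanted critical point, for all goals at once. The critical points need not be isolated.

\begin{proposition}\label{prop:gain}
For $\lambda$ large enough there is a smooth field $\G$ of symmetric positive definite matrices on $E$, equal to $\Id$ on $\partial O$ and outside $O^{5\eta}$, such that for every $\g\in\Gamma$:
\begin{enumerate}[label=(\alph*)]
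\item $\bn^\top\nabla V_\g<0$ on $\partial O$;
\item every critical point of $V_\g$ other than $\g$ lies in $O^{4\eta}\setminus O$ and satisfies $\tr(\G\,\nabla^2V_\g)<0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

The catalogue entry of the shape is $(\p,z,\G)$. It depends only on $O$, $\varepsilon$ and $D$. If $O_j=\mathbf R_jO+\mathbf t_j$, put $\x'=\mathbf R_j^\top(\x-\mathbf t_j)$ and define, on the collar of $O_j$,
\begin{equation}\label{eq:global}
\h(\x)=\big(\mathbf R_j\p(\x')+\mathbf t_j,\ z(\x')\big),\qquad \G_j(\x)=\mathbf R_j\G(\x')\mathbf R_j^\top .
\end{equation}
Elsewhere put $\h(\x)=(\x,0)$. Then $\h$ is a model map of dimension $n+1$ and a smooth immersion.

\begin{remark}
The immersion may have self-intersections at positive height. They do not affect the controller, and can be removed without changing the distance to any admissible goal. Write $\h=(\bar\p,\bar z)$, let $\mathbf s:\R^n\to S^n$ be inverse stereographic projection, and use $(\bar\p(\x),\bar z(\x)\mathbf s(\x))\in\R^{2n+1}$. Where $\bar z>0$, the second component determines $\x$ smoothly. On $\{\bar z=0\}$, the map $\bar\p$ is injective with invertible Jacobian. So this map is an embedding.
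\end{remark}

\section{Reactive Controller}\label{sec:control}

\subsection{Reactive Controller for Familiar Obstacles}
\subsubsection{Construction}
Let $\sigma_j$ be a smooth function of $\beta_j$ with values in $[0,1]$, equal to $1$ on $O_j^{5\eta_j}$ and to $0$ outside $O_j^{6\eta_j}$. With a gain $k>0$, set
\begin{equation}\label{eq:control}
\bu(\x)=\Big(1-\sum_j\sigma_j(\x)\Big)\bv(\x)-k\sum_j\sigma_j(\x)\,\G_j(\x)\,[D_\x\h]^\top\big(\h(\x)-(\x_d,0)\big).
\end{equation}
At most one switch is nonzero at any point. To evaluate \eqref{eq:control}, the robot needs only its position, the goal, the value of the base law, and the identity and pose of the obstacle whose collar it occupies.

\subsubsection{Qualitative Properties}
\begin{proposition}\label{prop:safe}
The field \eqref{eq:control} is Lipschitz on $\F$. From each point of $\F$ it has a unique solution, which remains in $\F$ for all positive time.
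\end{proposition}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

\begin{lemma}\label{lem:zeros}
The function $V=\frac12\|\h-\h(\x_d)\|^2$ satisfies $\dot V<0$ wherever $\bu\neq0$. The zeros of $\bu$ form three disjoint compact sets: $\{\x_d\}$, a set $Z_0\subseteq\partial\F_0$, and a set $Z_*\subset\inte\F$ contained in the collars, on which $\dive\bu>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

\begin{proposition}\label{prop:converge}
The goal is asymptotically stable under \eqref{eq:control} and attracts almost every point of $\F$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

Together these statements give our main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\F$ be compact with diameter at most $D$, and let Assumptions 1 and 2 hold. The map $\h:\F\to\R^{n+1}$ of \eqref{eq:global} is a smooth immersion. It equals $(\x,0)$ outside the collars, and on each collar it depends only on $D$ and on the shape, collar width and pose of that obstacle. The Lipschitz controller \eqref{eq:control} keeps the robot in $\F$, makes $\x_d$ asymptotically stable, and brings the robot to $\x_d$ from almost every start. Along every nonconstant trajectory, $\|\h(\x)-\h(\x_d)\|$ is strictly decreasing.
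\end{theorem}

For $n=2$ the extra coordinate is only a convenience; see \cite{VK,VPSDK}. Section~\ref{sec:limits} shows that the situation is different for $n\ge3$.

\subsection{A Base Law for Non-Convex Unfamiliar Obstacles}\label{sec:base}
\subsubsection{Construction}
Suppose $\F_0$ is a closed domain with compact smooth boundary. Let $\beta_0$ be the distance to $\partial\F_0$, and choose $\varepsilon_0>0$ so that $\beta_0$ is smooth on $\{\x\in\F_0\mid\beta_0\le\varepsilon_0\}$. On this set put
\[
\bn=\nabla\beta_0,\quad \mathbf L=\nabla^2\beta_0,\quad \mathbf\Pi=\Id-\bn\bn^\top,\quad \e=\x-\x_d,\quad s=\bn^\top\e .
\]
Then $\mathbf L\bn=0$. On $\partial\F_0$ the tangential eigenvalues of $\mathbf L$ are the principal curvatures $\kappa_i$, positive for a round obstacle. We require
\begin{equation}\label{eq:curv}
\max_i\kappa_i>1/s\quad\text{at each point of $\partial\F_0$ where $\mathbf\Pi\e=0$ and $s>0$.}
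\end{equation}
Conditions of this one-direction type are due to \cite{FK,SB}. We give a law with a short self-contained proof that allows continua of equilibria. Let $\chi$ be a smooth function of $\beta_0$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond $\varepsilon_0/2$. Set
\begin{equation}\label{eq:base}
\bv=-k(1-\chi)\,\e-k\chi\big(\beta_0^2\,\Id+\|\mathbf\Pi\e\|^2\,\mathbf\Pi+\zeta(s\mathbf L-\Id)\big)\e ,
\end{equation}
where $\zeta$ acts on a symmetric matrix through its eigenvalues. This law uses the distance, bearing and curvature of the nearest unfamiliar wall.

\subsubsection{Qualitative Properties}
\begin{proposition}\label{prop:base}
If $\x_d\in\inte\F_0$ and \eqref{eq:curv} holds, then \eqref{eq:base} is a smooth base law.
\end{proposition}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

Condition \eqref{eq:curv} is necessary up to the case of equality. If $\max_i\kappa_i<1/s$ at such a point, that point is a strict local minimum of $\|\x-\x_d\|$ on $\F_0$, and no base law exists.

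\section{Limits of Model Layers}\label{sec:limits}
Given a model map $\h$, a \emph{trap} for a goal $\x_d$ is a nonempty relatively open set $U\subseteq\F$ such that no continuous path in $\F$ starting in $U$ converges to $\x_d$ with $\|\h(\x)-\h(\x_d)\|$ nonincreasing. A trap rules out the conclusion of Theorem~\ref{thm:main} for every controller, including discontinuous controllers and those with memory.

\subsection{The Extra Dimension and the Restriction on the Goal}
\begin{theorem}\label{thm:lower}
Let $n\ge3$ and let Assumption 1 a), b) hold. Suppose that for some bounded familiar obstacle $O$ the homomorphism $\pi_1(\partial O)\to\pi_1(O)$ is not onto. Let $\h$ be any model map, of dimension $N$.
\begin{enumerate}[label=(\alph*)]
\item If $N=n$, some goal in $\inte\F$ outside all collars has a trap.
\item For every $N$, some goal in $\inte\F$ has a trap.
\end{enumerate}
Such obstacles exist for every $n\ge3$.
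\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

No smoothness or injectivity of $\h$ is assumed. Thus, for each $n\ge3$, the least model dimension that serves all shapes and all goals outside the collars is exactly $n+1$.

\subsection{Classification in Three Dimensions}
A \emph{handlebody} in $\R^3$ is a regular neighborhood of a finite connected graph, which may be knotted. Balls and solid tori are handlebodies. A ball with a knotted tunnel is not.

\begin{theorem}\label{thm:three}
Let $O\subset\R^3$ be a bounded familiar obstacle whose collar satisfies Assumption 1 a). Let $\F=\F_0\setminus\inte O$, where $\F_0$ is a closed ball containing $O^\varepsilon$ in its interior. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $O$ is a handlebody.
\item There is a model map $\h:\F\to\R^3$ that is a diffeomorphism onto its image and has the following property. For every $\x_d\in\inte\F$, some smooth field keeps the robot in $\F$, brings it to $\x_d$ from almost every start, and strictly decreases $\|\h(\x)-\h(\x_d)\|$ along nonconstant trajectories.
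\item Some model map of dimension $3$ has no trap for any goal in $\inte\F$ outside the collar.
\item Some model map, of some dimension, has no trap for any goal in $\inte\F$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

The implication from (a) to (b) is close in spirit to the treatment of obstacles with handles in \cite{FK,Loizou}. The converse comes from Theorem~\ref{thm:lower}.

\section{Conclusion and Future Work}\label{sec:conclusion}
For smooth, separated familiar obstacles and goals outside their collars, one extra coordinate carries the catalogue-based guarantee of \cite{VK} to every dimension and topology. For $n\ge3$, and model maps that are the identity outside the collars, neither that coordinate nor the restriction on the goal can be dropped in general.

We do not know whether the immersion in $\R^{n+1}$ can always be made an embedding, nor which obstacles admit a model of dimension $n$ when $n\ge4$. An implementation would also need bounds on the size and conditioning of the catalogue entries, and an analysis of pose errors.

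\appendix
\section{Proofs}\label{app:proofs}
The labels (T1)--(T5) refer to Appendix~\ref{app:facts}.

\subsection{Proofs of results in Section~\ref{sec:layers}}\label{app:layers}

\paragraph{Proof of Lemma~\ref{lem:perf}.}
We first take $n\ge3$ and $O$ bounded.

\emph{Step 1: the function $\Phi$.} For $a>0$ let
\[
b(t)=\frac{\sqrt{\sin^2\pi t+a^2}-a}{\sqrt{1+a^2}-a}.
\]
This function is smooth, even and $1$-periodic, with $b(0)=0$, $b(\frac12)=1$ and $b'>0$ on $(0,\frac12)$. As $a\to0$ it tends to $|\sin\pi t|$ uniformly, and in $C^2$ away from the integers. We can therefore fix $a$ and $m>0$ so that $b''\le-m$ wherever $b\ge1/(2n)$.

Fix a smooth function $c\ge3/2$ on $\R^n$ that equals $3/2$ on $O^{3\eta}$ and $n+1$ outside $O^{4\eta}$. For $0<\delta<\min\{1,\eta/\sqrt n\}$ put
\[
f(\y)=\sum_{i=1}^n b(y_i/\delta),\qquad \Phi=f-c .
\]
Then $\Phi\le-1$ outside $O^{4\eta}$.

Suppose $\Phi(\y)>0$. The terms of $f$ lie in $[0,1]$ and sum to more than $3/2$, so at least two of them exceed $1/(2n)$. On the corresponding coordinate plane, the diagonal matrix $\nabla^2f$ is at most $-m\delta^{-2}\Id$. That plane contains a unit vector $\w\perp\nabla\Phi(\y)$. With a constant $C$ independent of $\y$ and $\delta$,
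\[
\w^\top\nabla^2\Phi\,\w\le-m\delta^{-2}+C,\qquad \|\nabla\Phi\|\le C\delta^{-1}.
\]
Fix $\delta$ so small that \eqref{eq:thin} follows. This proves (b). By Sard's theorem choose a regular value $\alpha\in(0,1/4)$ of $\Phi$, and put $c_0=3/2+\alpha$.

\emph{Step 2: the structure of $\Pd$ near $O$.} Tile $\R^n$ by closed cubes of side $\delta$ centered at $\delta\mathbb Z^n$. Let $Q$ be the union of the cubes that meet $O^\eta$. Then $O^\eta\subset\inte Q$ and $Q\subset O^{2\eta}$, and within $Q$ the set $\Pd$ is given by $f\le c_0$.

Choose $\tau\in(0,\delta/4)$ so that $b(y_i/\delta)>c_0/2$ whenever $y_i$ is within $\tau$ of $\delta(\mathbb Z+\frac12)$. No point of $\Pd\cap Q$ has two such coordinates. For each cube $J$ of $Q$, let $\Pd_J$ be the part of $\Pd$ in the concentric closed cube of side $\delta-2\tau$. It is compact and star-shaped about the center of $J$.

The rest of $\Pd\cap Q$ consists of disjoint \emph{necks}, one at each facet. A neck perpendicular to the $i$-th axis has cross-sections
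\[
\Big\{\sum_{l\ne i}b(y_l/\delta)\le c_0-b(y_i/\delta)\Big\}.
\]
The right-hand side lies in $(0,1)$, so these are smoothly varying, smooth, star-shaped $(n-1)$-disks. Each neck is thus a solid cylinder. It joins two of the sets $\Pd_J$, or else it joins one of them to $\Pd_{\rm out}=\Pd\setminus\inte Q$ along a disk in $\partial Q$.

\emph{Step 3: rerouting.} The open set $Y=\inte Q\setminus O$ is connected. Indeed, it contains the connected set $O^\eta\setminus O\cong\partial O\times(0,\eta]$. Any other point of $Y$ can be moved slightly into the interior of a cube of $Q$, and then along a segment in that cube until it first meets $O^\eta$.

Let $\varphi$ be the identity near $\Pd_{\rm out}$. Near each $\Pd_J$, let it be a translation composed with a small positive scaling, chosen so that the images lie in disjoint small balls in $\inte O^\eta\setminus O$. Removing the compact star-shaped sets $\varphi(\Pd_J)$ leaves $Y$ connected. By (T2), $\varphi$ extends over the necks, which become disjoint tubes in what is left of $Y$. The result is an embedding of $\Pd$ into $\R^n\setminus O$ that satisfies (a).

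\emph{Step 4: twisting.} The matrix $D\varphi/(\det D\varphi)^{1/n}$ equals $\Id$ on $\Pd_{\rm out}$ and on each $\Pd_J$. Along the axis of a neck it traces a loop in $SL(n)$. Since $n\ge3$, the group $\pi_1(SL(n))=\mathbb Z/2$ is generated by one full rotation in a $2$-plane, and that plane can be taken in the cross-section. If the loop is nontrivial, precompose $\varphi$ on that neck with one full twist of the cylinder. All the loops are then null-homotopic. As the cross-sections are contractible, on each neck the normalized Jacobian is homotopic to $\Id$ relative to the end disks. This proves (c).

\emph{Enclosures, $n\ge3$.} Choose $L\in\delta\mathbb Z$ with $E\subset(-L,L)^n$. In the definition of $f$, modify $t\mapsto b(t/\delta)$ for $|t|>L$ so that it remains smooth and even, has positive derivative for $t>L$, and exceeds $2$ at $L+\delta/4$. Then $\Pd\subset(-L-\delta/4,L+\delta/4)^n$.

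If some $|y_i|>L$, then $\partial_i\Phi$ and $g_i-y_i$ have opposite signs, so (b) is vacuous at $\y$. At all other points Step 1 applies. In Steps 2--4 use only the cubes with centers in $[-L,L]^n$. Both $O^\eta\cap\Pd$ and $O^\eta\cap E$ still lie in $\inte Q$, there are no necks at the outermost facets, and the argument is otherwise unchanged.

\emph{The plane.} If $O$ is bounded, take a disk of center $\mathbf c$ and radius $2\rho\le\eta$ in $\inte O$, and put $\Phi=4\rho^2-\|\y-\mathbf c\|^2$, $\alpha=3\rho^2$. Where $\Phi>0$ we have $\nabla^2\Phi=-2\Id$ and $\|\nabla\Phi\|\le2\eta$, which gives (b). By (T1), a diffeomorphism supported in $\inte O^{2\eta}$ and isotopic to the identity carries the disk $\{\Phi\ge\alpha\}$ onto the disk $O^\eta$. Its restriction to $\Pd$ satisfies (a) and (c).

If $O$ is an enclosure, put $\Phi=\|\y\|^2-L^2$ and $\alpha=1$, with $E\subset\{\|\y\|<L\}$. Then (b) is vacuous. Apply (T1) in the same way in $S^2=\R^2\cup\{\infty\}$, adding $\infty$ to both disks. Now (c) holds because $\Pd$ is contractible and $\varphi$ preserves orientation. \qed

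\paragraph{Proof of Lemma~\ref{lem:height}.}
Since $E$ is connected, every component of $X$ meets $\varphi(\Sigma)$. Hence the problem
\[
\Delta T=-1\ \text{in }X,\qquad T=0\ \text{on }\varphi(\Sigma),\qquad \bn^\top\nabla T=-1\ \text{on }\partial O
\]
has a unique weak solution. It is smooth up to the boundary, because the two conditions are imposed on disjoint closed hypersurfaces. It has no local minimum in the interior or on $\partial O$. Thus $T>0$ off $\varphi(\Sigma)$, and by Hopf's lemma its derivative into $X$ is positive on $\varphi(\Sigma)$.

Extend $\Phi\circ\varphi^{-1}$ to a smooth function $\Psi$ on a product neighborhood $\varphi(\Sigma)\times[0,t_0]$ in $X$, with second coordinate $t$. For small $t_0$ and large $C$ we have $C\partial_tT>\partial_t\Psi>0$ there, and hence $\alpha+CT\ge\Psi$. Let $\chi(t)$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $t_0$. Put $\theta=(1-\chi)\Psi+\chi(\alpha+CT)$ on this neighborhood, $\theta=\alpha+CT$ on the rest of $X$, and $\theta=\Phi\circ\varphi^{-1}$ on $\varphi(\Pd)$. On the neighborhood,
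\[
\partial_t\theta=(1-\chi)\partial_t\Psi+\chi C\partial_tT+\chi'(\alpha+CT-\Psi)>0 .
\]
So every critical point in $X$ has $\Delta\theta=-C$. The other claims are immediate. \qed

\paragraph{Proof of Lemma~\ref{lem:horizontal}.}
The set $\{0\le\Phi\le\alpha\}$ is compact, so we can choose $\alpha_0\in(0,\alpha)$ such that $[\alpha_0,\alpha]$ consists of regular values. The normalized gradient flow gives a smooth family of diffeomorphisms $\iota_t:\Sigma\to\{\Phi=t\}$, $t\in[\alpha_0,\alpha]$.

Fix $t_1\in(\alpha_0,\alpha)$. By Lemma~\ref{lem:perf}(c), the differentials of $\iota_{t_1}$ and $\varphi\circ\iota_{t_1}$ are homotopic through fiberwise injective linear maps. By (T3), these two immersions of $\Sigma$ in $\R^n$ are regularly homotopic. Follow $\iota_t$ up to $t_1$, then this regular homotopy, and then $\varphi\circ\iota_t$ from $t_1$ on. After reparametrization this is a smooth family of immersions $j_t$, $t\in[\alpha_0,\alpha]$, with $j_t=\iota_t$ near $\alpha_0$ and $j_t=\varphi\circ\iota_t$ near $\alpha$.

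On the band define $\p(\varphi(\iota_t(\mathbf q)))=j_t(\mathbf q)$. This agrees with $\varphi^{-1}$ near the lower end and with the identity near the upper end, so it extends as required. \qed

\paragraph{Proof of Proposition~\ref{prop:immersion}.}
Off the band of Lemma~\ref{lem:horizontal}, $D\p$ is invertible. On the band, $\nabla z\neq0$ and $D\p$ is injective on the orthogonal complement of $\nabla z$. So $\h_O$ is an immersion. Outside $O^{4\eta}$ we have $\theta<0$ and $\p(\x)=\x$. If $V_\g(\x)=0$, then $\theta(\x)\le0$ and $\varphi^{-1}(\x)=\g$, so $\x=\varphi(\g)=\g$. \qed

\paragraph{Proof of Proposition~\ref{prop:gain}.}
Outside $O^{4\eta}$ we have $V_\g=\frac12\|\x-\g\|^2$, whose only critical point is $\g$. We treat the rest in two regions.

\emph{The region $\theta\ge\alpha_0$.} This set is compact. On it, $\lambda^{-2}V_\g$ tends to $W=\frac12\zeta(\theta)^2$ in $C^2$ as $\lambda\to\infty$, uniformly in $\g\in\Gamma$. By Lemmas~\ref{lem:height} and~\ref{lem:horizontal}, $\bn^\top\nabla W<0$ on $\partial O$, and $\Delta W=\zeta(\theta)\zeta'(\theta)\Delta\theta<0$ at each critical point of $W$. By compactness there is $\mu>0$ such that at each point either $\|\nabla W\|>\mu$ or $\Delta W<-\mu$. Hence for large $\lambda$, (a) holds, and $\Delta V_\g<0$ at each critical point of $V_\g$ in this region. Fix such a $\lambda$.

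\emph{The region $\theta<\alpha_0$.} In the coordinates $\y=\varphi^{-1}(\x)$,
\[
V_\g\circ\varphi=\tfrac12\|\y-\g\|^2+\omega(\Phi(\y)),\qquad \omega=\tfrac12\lambda^2\zeta^2 .
\]
At a critical point, $\g-\y=\omega'(\Phi)\nabla\Phi$. If $\y\ne\g$ this forces $\Phi(\y)>0$. Then $\y\in O^{4\eta}$ and $\|\y-\g\|\ge3\eta$. For the vector $\w$ of \eqref{eq:thin},
\[
\w^\top\nabla^2(V_\g\circ\varphi)\,\w=1+\omega'(\Phi)\,\w^\top\nabla^2\Phi\,\w\le1-\frac{\|\y-\g\|}{\eta}\le-2 .
\]
At a critical point the Hessian transforms as a bilinear form. So $\w'=D\varphi(\y)\w$ satisfies $\w'^\top\nabla^2V_\g(\x)\,\w'\le-2$. Since \eqref{eq:thin} does not involve $\g$, the same $\w'$ serves every goal for which $\x$ is critical.

\emph{The gain.} The set $Z=\{(\x,\g)\in(E\cap O^{4\eta})\times\Gamma\mid\nabla V_\g(\x)=0\}$ is compact. For each $\x\in E$ we choose a positive definite $\G_\x$ with $\tr(\G_\x\nabla^2V_\g(\x))<0$ whenever $(\x,\g)\in Z$. If there is no such $\g$, or if $\theta(\x)\ge\alpha_0$, take $\G_\x=\Id$. Otherwise take $\w'\w'^\top+\mu'\Id$, with $\mu'>0$ small; this works because $\Gamma$ is compact.

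By compactness of $Z$, the same matrix $\G_\x$ works for all $(\x',\g)\in Z$ with $\x'$ in some neighborhood of $\x$. When $\G_\x\ne\Id$, take that neighborhood inside $\inte O^{5\eta}\setminus O$. Combine the matrices by a partition of unity subordinate to these neighborhoods. Both positive definiteness and the trace inequality are preserved by convex combinations. \qed

\subsection{Proofs of results in Section~\ref{sec:control}}\label{app:control}
We use a local form of the volume argument behind density functions \cite{Rantzer}.

\begin{lemma}\label{lem:null}
Let a Lipschitz field generate a forward flow $\psi_t$ on a compact set $B\subset\R^n$.
\begin{enumerate}[label=(\alph*)]
\item If $H\subset B$ is null, so is $\bigcup_{l\in\mathbb N}\psi_l^{-1}(H)$.
\item Let $Z\subset B$ be compact. Suppose that near $Z$ the field is the restriction of a smooth field whose divergence is positive on $Z$. Then the points whose trajectories approach $Z$ form a null set.
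\end{enumerate}
\end{lemma}
\begin{proof}
By Gronwall's inequality, $\psi_l$ is injective with a Lipschitz inverse on its image. This gives (a). For (b), take a compact neighborhood of $Z$ in $B$ on which the divergence is at least some $\mu>0$. Let $H$ be the compact set of points whose forward trajectories stay in this neighborhood. Then $\psi_t(H)\subseteq H$, while Liouville's formula gives $\operatorname{vol}\psi_t(H)\ge e^{\mu t}\operatorname{vol}H$. So $H$ is null, and (a) applies. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:safe}.}
The field is locally Lipschitz on a compact set, hence Lipschitz, and solutions are unique. Near $\partial\F_0$ it equals $\bv$, whose solutions stay in $\F_0$. On $\partial O_j$ it equals $-k\nabla V$, with $V=\frac12\|\h-\h(\x_d)\|^2$, and this points strictly into $\F$ by Proposition~\ref{prop:gain}(a). So from every point of $\F$ a solution exists in $\F$ for a short time. By compactness it continues for all positive time. \qed

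\paragraph{Proof of Lemma~\ref{lem:zeros}.}
On $\F\cap O_j^{5\eta_j}$ we have $\bu=-k\G_j\nabla V$ and $\dot V=-k\nabla V^\top\G_j\nabla V$. This is negative except at critical points of $V$, where $\bu=0$. Let $Z_*$ be the set of these points, over all $j$. By Proposition~\ref{prop:gain} it is a compact subset of $\bigcup_j(O_j^{4\eta_j}\setminus O_j)$, and on it $\dive\bu=-k\tr(\G_j\nabla^2V)>0$.

In the rest of a collar, $V=\frac12\|\x-\x_d\|^2$ and $\bu$ is a convex combination of $\bv$ and $-k(\x-\x_d)$. There $\x\in\inte\F_0$ and $\x\ne\x_d$, so both fields strictly decrease $V$. Outside the collars $\bu=\bv$, and Definition~\ref{def:base}(ii) applies. \qed

\paragraph{Proof of Proposition~\ref{prop:converge}.}
Near $\x_d$ the function $V$ is a strict Lyapunov function, which gives asymptotic stability. By LaSalle's principle, every $\omega$-limit set consists of zeros of $\bu$. Being connected, it lies in one of $\{\x_d\}$, $Z_*$ and $Z_0$.

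The points attracted to $Z_*$ form a null set by Lemma~\ref{lem:null}(b). A trajectory that approaches $Z_0$ eventually stays outside the collars. From then on it is a solution of $\bv$ that does not converge to $\x_d$. At some integer time it therefore lies in the exceptional null set of Definition~\ref{def:base}(iii), and Lemma~\ref{lem:null}(a) applies. \qed

\paragraph{Proof of Proposition~\ref{prop:base}.}
A smooth scalar function applied to a symmetric matrix depends smoothly on that matrix, so $\bv$ is smooth. The matrix $\mathbf Z=\zeta(s\mathbf L-\Id)$ is positive semidefinite, and $\mathbf Z\bn=\zeta(-1)\bn=0$. Near the boundary this gives
\begin{equation}\label{eq:normal}
\dot\beta_0=-k\beta_0^2\,s ,
\end{equation}
so the boundary and the interior are both invariant. Next,
\[
\e^\top\bv=-k(1-\chi)\|\e\|^2-k\chi\big(\beta_0^2\|\e\|^2+\|\mathbf\Pi\e\|^4+\e^\top\mathbf Z\e\big).
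\]
This is negative except at $\x_d$ and at boundary points with $\mathbf\Pi\e=0$, and at all those points $\bv=0$. In particular solutions are bounded. This proves (i) and (ii).

Since $s\ne0$ at the boundary zeros, they form two disjoint compact sets $Z_-$ and $Z_+$, according to the sign of $s$. Each trajectory approaches $\x_d$, $Z_-$ or $Z_+$. By \eqref{eq:normal}, $\beta_0$ increases along interior trajectories near $Z_-$, so only boundary points are attracted to $Z_-$.

At a point of $Z_+$, the terms $\beta_0^2\e$ and $\|\mathbf\Pi\e\|^2\mathbf\Pi\e$ have zero derivative. Also $\nabla s=\bn+\mathbf L\e=\bn$ there, so $\mathbf\Pi\e=\e-s\bn$ has derivative $\mathbf\Pi-s\mathbf L$. Using the identity $\mathbf Z\e=\mathbf Z\mathbf\Pi\e$, we obtain
\[
\dive\bv=k\tr\big(\mathbf Z(s\mathbf L-\mathbf\Pi)\big)=k\sum_i(s\kappa_i-1)\,\zeta(s\kappa_i-1),
\]
which is positive by \eqref{eq:curv}. Lemma~\ref{lem:null}(b), applied to the intersections of $\F_0$ with closed balls about $\x_d$, proves (iii). \qed

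\subsection{Proofs of results in Section~\ref{sec:limits}}\label{app:limits}

\begin{lemma}\label{lem:trap}
Let $\ell\ge0$ and $C=\{\x\in\F\mid\|\h(\x)-\h(\x_d)\|\le\ell\}$. If some nonempty $C_1\subset C$ is open and closed in $C$ and does not contain $\x_d$, then $\x_d$ has a trap.
\end{lemma}
\begin{proof}
Choose disjoint open sets $U_1\supset C_1$ and $U_2\supset C\setminus C_1$. Then $\x_d\in U_2$. By compactness, for some $\ell'>\ell$ the set $U'=\{\|\h-\h(\x_d)\|<\ell'\}$ lies in $U_1\cup U_2$. A path from $U'\cap U_1$ with nonincreasing model distance never leaves $U_1$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The existence of such obstacles is (T5). Write $\h=(\p,\mathbf z)$, with $\p$ the first $n$ coordinates. Put $K=O^\varepsilon$ and $S=\partial K$, and let $A\cong S\times[0,1]$ be the closed collar. The pair $(K,S)$ is diffeomorphic to $(O,\partial O)$. We distinguish two cases.

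\emph{Case 1: $\p(A)\not\subseteq K$.} The set $\p(A)$ is connected and contains $S$. So there is $\x_*\in\inte A$ such that $\g=\p(\x_*)$ lies outside $K$, but so close to $K$ that it is in $\inte\F$ and outside all closed collars.

Take $\x_*$ as the goal. Near $\g$ the squared model distance is $\|\x-\g\|^2+\|\mathbf z(\x_*)\|^2$. Lemma~\ref{lem:trap} applies with $\ell=\|\mathbf z(\x_*)\|$ and $C_1=\{\g\}$, which gives (b).

If $N=n$, take $\g$ as the goal instead, with $\ell=0$ and $C_1=A\cap\h^{-1}(\g)$. This closed set contains $\x_*$ and not $\g$. It misses $S$, so it is open in $C$. This gives (a).

\emph{Case 2: $\p(A)\subseteq K$.} We find a goal on $S$ with a trap, which gives both (a) and (b).

Let $\mathrm{pr}:\tilde K\to K$ be the connected covering associated with the image of $\pi_1(S)$. The inclusion of $S$ lifts to a homeomorphism onto a component $S_0$ of $\mathrm{pr}^{-1}(S)$. The covering has more than one sheet, so the closed set $S_1=\mathrm{pr}^{-1}(S)\setminus S_0$ is nonempty. Since $A$ deformation retracts to $S$, and $\p$ is the identity on $S$, the map $\p|_A$ has a lift $\tilde\p:A\to\tilde K$ with $\tilde\p(S)=S_0$.

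With the lifted Euclidean length, $\tilde K$ is a complete, locally compact length space. As $S_0$ is compact, there is a shortest path from $S_0$ to $S_1$, of length $\ell>0$. Any such path meets $S_0\cup S_1$ only at its ends. It therefore projects to a straight segment, orthogonal to $S$ at both ends and otherwise contained in $\inte K$. Fix one, and call its projection $[\ba,\bb]$, with $\ba$ under $S_0$. Our goal is $\bb$. Let $B$ be the closed ball of radius $\ell$ about $\bb$. We record two facts.

\begin{enumerate}[label=(\arabic*)]
\item \emph{If a subsegment of a radius of $B$ lies in $K$ and has a lift joining $S_0$ and $S_1$, then it is $[\ba,\bb]$.} Its length is at least $\ell$, so it is a full radius and its lift is a shortest path. It must then leave $\bb$ along the normal pointing into $K$.

\item \emph{The point $\ba$ is isolated in $B\setminus\inte K$.} Let $\y\in B\setminus\inte K$ be close to $\ba$. The open segment $(\ba,\bb)$ lies in $\inte K$ and is transverse to $S$ at $\bb$. So $[\y,\bb]$ contains a point $\mathbf q\in S$, close to $\ba$, with $(\mathbf q,\bb)\subset\inte K$. Being close to $[\ba,\bb]$, the segment $[\mathbf q,\bb]$ has a lift from $S_0$ to $S_1$. By (1), $\mathbf q=\ba$. Since $\|\y-\bb\|\le\ell$, also $\y=\ba$.
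\end{enumerate}

By (2), the set $S'=(S\cap B)\setminus\{\ba\}$ is compact. Let $\Omega=\mathrm{pr}^{-1}(K\cap B)$. For $i=0,1$, let $\Omega_i$ consist of the points $\tilde\y\in\Omega$, with projection $\y$, for which there is $\mathbf q\in[\y,\bb]\cap S'$ such that $[\y,\mathbf q]\subset K$ and the lift of $[\y,\mathbf q]$ from $\tilde\y$ ends in $S_i$.

These two sets cover $\Omega$: take $\mathbf q=\bb$ if $\y=\ba$, and otherwise the first point of $S$ on $[\y,\bb]$. They are disjoint by (1), because $\ba\notin S'$. They are closed, by compactness of $S'$ and continuity of path lifting. Hence both are open and closed in $\Omega$.

Now put $C=\{\x\in\F\mid\|\h(\x)-\h(\bb)\|\le\ell\}$. Then $\p(C)\subseteq B$, so
\[
C_1=\{\x\in A\cap C\mid\tilde\p(\x)\in\Omega_1\}
\]
is closed, and open in $A\cap C$. It contains $\ba$. It contains no point $\x\in S'$, since $\mathbf q=\x$ shows that $\tilde\p(\x)\in\Omega_0$. In particular $\bb\notin C_1$.

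Every point of $C_1$ other than $\ba$ lies in $A\setminus S$, which is open in $\F$. The points of $\F\setminus A$ near $\ba$ have $\h(\x)=(\x,0)$, and by (2) they are not in $C$. So $C_1$ is open in $C$, and Lemma~\ref{lem:trap} gives a trap for $\bb$. \qed

\paragraph{Proof of Theorem~\ref{thm:three}.}
A trap has positive measure, so (b) implies (c) and (d). By Theorem~\ref{thm:lower}, each of (c) and (d) implies that $\pi_1(\partial O)\to\pi_1(O)$ is onto, and (T4) then gives (a).

Assume (a). Then $O$ is a regular neighborhood of a graph with straight edges in $\inte O$. Place a closed ball of small radius $\rho$ at each vertex. For $\mu\ll\rho$, let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\rho-2\mu]$ and to $0$ on $[\rho-\mu,\infty)$. Around each half-edge, with $t$ the distance along it from its vertex, add the solid of revolution of radius $r(t)$, where
\[
r(t)^2=\rho^2-\int_0^t2t'\chi(t')\,dt' .
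\]
The radius is nonincreasing. It first follows the ball and then becomes a small positive constant. For small $\rho$ and $\mu/\rho$, the parts that protrude from the balls along different edges are disjoint. The union $H$ is then a smooth regular neighborhood of the graph in $\inte O$. The region between $\partial H$ and $\partial O$ is a product. Stretching the collar of $O$ over it gives a diffeomorphism $\h:\F\to\F_0\setminus\inte H$ that is the identity outside the collar.

At each point of $\partial H$ there is a principal curvature $\kappa>0$ such that the inward normal segment of length $1/\kappa$ lies in $H$. On the spherical parts this segment is a radius. On a surface of revolution, take the principal curvature along the parallel. The segment then ends on the axis, at coordinate $t+rr'=t(1-\chi(t))\in[0,t]$, and it lies in $H$ because $r$ is nonincreasing.

Let $\x_d\in\inte\F$. Since $\h(\x_d)\notin H$, if it lies on that inward normal at distance $s$, then $s>1/\kappa$. On the outer sphere $s<0$ everywhere. So \eqref{eq:curv} holds for the domain $\F_0\setminus\inte H$ and the goal $\h(\x_d)$. Let $\bv$ be the field of Proposition~\ref{prop:base} for them. The pullback $[D_\x\h]^{-1}\,\bv\circ\h$, as in \cite{VK}, satisfies (b). \qed

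\section{Topological Facts Used in the Proofs}\label{app:facts}
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Schoenflies and disk theorems} \cite{Hirsch76}. A smooth simple closed curve in $S^2$ bounds a smooth disk on each side. Given two smooth closed disks in a connected oriented surface without boundary, some compactly supported diffeomorphism isotopic to the identity carries one onto the other.

\item \emph{Embedding tubes.} Let $Y\subset\R^n$ be open and connected, $n\ge3$. Suppose finitely many solid cylinders $D^{n-1}\times[0,1]$ are embedded near their ends, disjointly and preserving orientation, with the end disks outside $Y$ and the remaining points in $Y$. After shrinking the neighborhoods of the ends, these maps extend to disjoint embeddings that send $D^{n-1}\times(0,1)$ into $Y$. This follows from general position and the tubular neighborhood theorem \cite{Hirsch76}. One tapers the given ends, joins their axes by disjoint embedded arcs in $Y$, and thickens the arcs. The normal frames at the two ends of an arc can be joined because $GL^+(n-1)$ is connected.

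\item \emph{Hirsch's theorem} \cite{Hirsch59}. Two immersions into $\R^n$ of a closed manifold of dimension less than $n$ are regularly homotopic if their differentials are homotopic through fiberwise injective linear maps.

\item \emph{Handlebodies.} A compact smooth domain $O\subset\R^3$ with connected boundary is irreducible, by Alexander's theorem. A compact, connected, orientable, irreducible $3$-manifold with nonempty connected boundary is a handlebody if $\pi_1(\partial O)\to\pi_1(O)$ is onto. This is a standard consequence of the loop theorem; see \cite{Hempel}.

\item \emph{Spun knots} \cite{Rolfsen}. For every $n\ge3$, spinning the trefoil $n-3$ times gives a smooth knot $S^{n-2}\subset S^n$ whose complement has the nonabelian trefoil group as its fundamental group. Remove an open tubular neighborhood of the knot, and place $\infty$ inside it. What remains is a bounded obstacle $O\subset\R^n$ with connected boundary $S^{n-2}\times S^1$. The fundamental group of this boundary is abelian, so it does not map onto $\pi_1(O)$. For $n=3$ the obstacle is a ball with a knotted tunnel.
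\end{enumerate}
\end{document}
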